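\documentclass[a4paper,12pt]{amsart}

\usepackage{natbib,amssymb,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\ci{\!\perp\!}
\def\ra{\rightarrow}
\def\la{\leftarrow}

\begin{document}

\title[]{Pruning Error AMP Chain Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Pe\~{n}a (2013) showed that the independence model of any AMP chain graph (CG) is obtained from an LWF CG by marginalizing deterministic error nodes, and from a directed and acyclic graph by also conditioning on selection nodes. We give a short and self-contained proof. We first show that separation in an AMP CG is ordinary disconnection in a pruned subgraph, which extends a test for d-separation given by Darwiche. After pruning, the graphs in the theorem differ only by contractions, subdivisions and dead ends, none of which affects connectivity. The same test shows that error AMP CGs are closed under marginalization.
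\end{abstract}

\maketitle

\section{Introduction}

A chain graph (CG) describes conditional independencies by means of directed and undirected edges. Which independencies it describes depends on the interpretation chosen. Two common choices are the AMP interpretation \citep{AMP2001,LPM2001} and the LWF interpretation \citep{LW1989,Frydenberg1990}. They agree on directed and acyclic graphs (DAGs), but not in general.

\citet{Pena2013} related the two by giving each error term of a Gaussian AMP model a node of its own. This turns an AMP CG $G$ into an error AMP (EAMP) CG $G'$ with error nodes $\epsilon$. Replacing the undirected edges of $G'$ with selection nodes $S$ then gives a DAG $G''$. His main result, in notation that we recall below, is
\[
I_{AMP}(G)=[I_{AMP}(G')]_\epsilon^\emptyset=[I_{LWF}(G')]_\epsilon^\emptyset=[I_{LWF}(G'')]_\epsilon^S.
\]
He proves the first equality by translating open paths in both directions and inspecting 24 local configurations. For the second, he combines a comparison of the two Markov properties \citep[Corollary 1]{AMP2001} with the existence of faithful Gaussian distributions for AMP CGs \citep{LPM2001} and for LWF CGs \citep{Pena2011}. The third takes another two-way translation, this time of routes.

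We derive all three equalities from one observation. Once a separation statement is fixed, each edge can be kept or discarded on its own, in such a way that the statement fails exactly when some path consists of kept edges. To compare two graphs, it is then enough to compare their kept edges one at a time. No open path has to be carried from one graph to another, and no faithfulness theorem is needed. We work directly from the definitions and rely on no earlier theorem about graphical models.

The closest precedent for our method is the test of \citet[Section 4.5]{Darwiche2009}, who decides d-separation in a DAG by deleting irrelevant leaves and the edges that leave the conditioning set. Our rule for directed edges is his. What we add is the rule for undirected edges, and the observation that it matches the rule for when an error is determined. Restricting only the directed edges to an ancestral set follows the extended subgraphs of \citet{AMP2001}. Two standard devices appear in our proofs. One is rerouting a path from a triplex node to an endpoint, as in \citet[Supplement, Lemma 1]{Pena2016}. The other is inserting a detour to the conditioning set, as in \citet{Koster2002} and \citet[Lemma 2]{LS2018}.

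The result itself reappears in \citet{Pena2014}. Its first equality is extended to more general mixed graphs by \citet{Pena2016} and, by reduction to that extension, by \citet{PB2017}. One could also approach it through the augmentation criterion or the route criterion for AMP CGs. One would then need their equivalence with the path criterion (\citealp[Theorem 4.1]{LPM2001}; \citealp[Lemma 3]{LS2018}), and would still have to compare augmented edges or consecutive pairs of edges. Pruning avoids both steps.

Section \ref{sec:preliminaries} fixes the definitions, and Section \ref{sec:pruning} establishes the pruning test. The main result is proved in Section \ref{sec:main}, and closure under marginalization in Section \ref{sec:closed}. Section \ref{sec:conclusions} concludes. Theorems and corollaries carry the same numbers as in \citet{Pena2013}.

\section{Preliminaries}\label{sec:preliminaries}

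Graphs are finite and simple. We call $A \ra B$ an arrow with tail $A$ and head $B$, and we call $A - B$ a line. A route is a sequence of nodes in which consecutive nodes are adjacent, and a path is a route without repetitions. A path is directed if all its edges are arrows pointing forward. A CG is a graph in which no closed route consists of lines and at least one arrow, with all its arrows pointing forward. The family $fa_H(A)$ of a node $A$ in a CG $H$ consists of $A$ and its parents. The set $an_H(X)$ consists of $X$ and the nodes with a directed path to $X$.

An occurrence of $B$ in a route is a triplex node if it has the form $A \ra B \la C$, $A \ra B - C$ or $A - B \la C$. All other occurrences, the endpoints included, are non-triplex nodes. A path is AMP-open given a set $Z$ if
\begin{itemize}
\item[(A1)] its triplex nodes are in $an_H(Z)$, and
\item[(A2)] each of its non-triplex nodes $B \in Z$ occurs as $A - B - C$ and has a parent outside $Z$.
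\end{itemize}
The sections of a route are its maximal subroutes without arrows, which may be single nodes. A collider section is one that the route enters by an arrowhead at both ends. A route is LWF-open given $Z$ if the sections that meet $Z$ are exactly its collider sections.

Some nodes may be functions of others. Let $D(Z)$ consist of $Z$ and the nodes that are functions of $Z$. For disjoint sets $X$, $Y$ and $Z$, the separation $X \ci_H Y | Z$ belongs to $I_{AMP}(H)$ if no path between $X$ and $Y$ is AMP-open given $D(Z)$. It belongs to $I_{LWF}(H)$ if no route between them is LWF-open given $D(Z)$. These are the definitions of \citet[Sections 2 and 3]{Pena2013}. An open path or route has no endpoint in $D(Z)$. We may therefore remove $D(Z)$ from $X$ and $Y$, and we always assume that $X$, $Y$ and $D(Z)$ are disjoint.

Lastly, $[I(H)]_L^S$ is the model $I(H)$ with $L$ marginalized and $S$ conditioned on. It contains $X \ci Y | Z$ when $X$, $Y$ and $Z$ avoid $L \cup S$ and $X \ci_H Y | Z \cup S$ is in $I(H)$.

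\section{Pruning AMP and LWF CGs}\label{sec:pruning}

Let $X$, $Y$ and $Z$ be disjoint sets of nodes of a CG $H$, and let $W=an_H(X \cup Y \cup Z)$. To prune $H$ for $(X,Y,Z)$, keep all its nodes and
\begin{itemize}
\item[(K1)] keep an arrow $A \ra B$ iff $A \notin Z$ and $B \in W$, and
\item[(K2)] keep a line $A - B$ iff $fa_H(A) \not\subseteq Z$ and $fa_H(B) \not\subseteq Z$.
\end{itemize}
We say that $X$ and $Y$ are linked if some path between them consists of kept edges, whatever their directions.

\begin{lemma}\label{lem:amp}
Some path between $X$ and $Y$ is AMP-open given $Z$ iff $X$ and $Y$ are linked.
\end{lemma}

\begin{proof}
Let $\rho$ be a path, or even a route, between $X$ and $Y$ that satisfies (A1) and (A2). We show that its edges are kept. If $A \ra B$ is in $\rho$, then $A \notin Z$ by (A2). Follow $\rho$ in the direction of this arrow for as long as the edges are arrows pointing forward. We stop at an endpoint or a triplex node, which is in $W$. Hence $B \in W$. Now let $A$ be an end of a line in $\rho$. If $A$ is a triplex node, then it has a parent in $\rho$, which is outside $Z$ as just seen. Otherwise, (A2) applies. Either way, $fa_H(A) \not\subseteq Z$.

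Conversely, among the paths of kept edges between $X$ and $Y$, let $\rho$ have the fewest triplex nodes. A non-triplex node $B \in Z$ of $\rho$ is not an endpoint and, by (K1), not the tail of an arrow in $\rho$. So it lies between two lines, and it has a parent outside $Z$ by (K2). This proves (A2).

Suppose that a triplex node $B$ of $\rho$ is outside $an_H(Z)$. Since $B \in W$ by (K1), there is a directed path $\pi$, possibly of length zero, from $B$ to $X \cup Y$, say to $Y$. Its nodes are in $W \setminus Z$, so its edges are kept. Follow $\rho$ from its endpoint in $X$ until it first meets $\pi$, and then follow $\pi$. This is a path of kept edges between $X$ and $Y$. Its triplex nodes are those of $\rho$ that strictly precede the meeting point, and $B$ is not one of them. This contradicts the choice of $\rho$ and proves (A1).
\end{proof}

The test also serves for the LWF CGs that we need.

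\begin{lemma}\label{lem:lwf}
Suppose that no end of a line in $H$ has a parent. Then some route between $X$ and $Y$ is LWF-open given $Z$ iff $X$ and $Y$ are linked. Consequently, $I_{AMP}(H)=I_{LWF}(H)$ when both use the same $D$.
\end{lemma}

\begin{proof}
In such a graph, triplex nodes and collider sections are the same thing, namely occurrences $A \ra B \la C$. So a route is LWF-open iff its triplex nodes are in $Z$ and its non-triplex nodes are outside $Z$. Such a route satisfies (A1) and (A2). By the first paragraph of the previous proof its edges are kept, so $X$ and $Y$ are linked.

Conversely, if $X$ and $Y$ are linked, take an AMP-open path from Lemma \ref{lem:amp}. Its non-triplex nodes are outside $Z$ by (A2), since ends of lines have no parents. At each triplex node outside $Z$, insert a trip to $Z$ and back along a shortest directed path. The resulting route is LWF-open. For the last claim, apply both lemmas to $(X,Y,D(Z))$.
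\end{proof}

\section{From AMP CGs to DAGs Via Pruning}\label{sec:main}

Let $G$ be an AMP CG over $V$, in which no node is a function of the others. Its EAMP CG $G'$ has
\begin{itemize}
\item the nodes and the arrows of $G$,
\item an error node $\epsilon^A$ and an arrow $\epsilon^A \ra A$ for each $A \in V$, and
\item a line $\epsilon^A - \epsilon^B$ for each line $A - B$ of $G$.
\end{itemize}
We write $\epsilon$ for the set of error nodes. Error nodes have no parents, and all the lines of $G'$ are between them.

The deterministic relationships in $G'$ come from the equations
\[
\epsilon^A = A - \sum_{B \ra A \text{ in } G} \beta_{AB} B,
\]
where the coefficients are nonzero and $V$ has a regular Gaussian distribution. For $Z \subseteq V$, the conditional covariance matrix of $V \setminus Z$ given $Z$ is positive definite. So a linear form in $V$ is a function of $Z$ iff it involves only variables in $Z$. Therefore, as in \citet[Section 4]{Pena2013},
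\begin{equation}\label{eq:D}
D(Z) = Z \cup \{\epsilon^A : fa_G(A) \subseteq Z\} \qquad \text{for all } Z \subseteq V.
\end{equation}
The condition in (\ref{eq:D}) is the one that appears in (K2), and this is the reason for the following theorem. Figure \ref{fig:example} illustrates the proof.

\begin{figure}
\centering
\begin{tabular}{ccc}
\hline\\[-2mm]
$G$ & $G'$ & $G''$\\[2mm]
\begin{tikzpicture}[inner sep=1mm]
\foreach \n/\x in {A/0,B/1,C/2,E/3} {\node (\n) at (\x,0) {$\n$};}
\node (F) at (2,-1) {$F$};
\draw[thick] (A) -- (B);
\draw[dotted] (B) -- (C);
\draw[dotted] (C) -- (E);
\draw[dotted,->] (F) -- (C);
\end{tikzpicture}
&
\begin{tikzpicture}[inner sep=1mm]
\foreach \n/\x in {A/0,B/1,C/2,E/3}
 {\node (\n) at (\x,0) {$\n$}; \node (e\n) at (\x,1) {$\epsilon^{\n}$};}
\node (F) at (2,-1) {$F$};
\node (eF) at (1,-1) {$\epsilon^F$};
\draw[thick] (eA) -- (eB);
\draw[dotted] (eB) -- (eC);
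\draw[dotted] (eC) -- (eE);
\foreach \p/\q in {eA/A,eE/E} {\draw[thick,->] (\p) -- (\q);}
\foreach \p/\q in {eB/B,eC/C,eF/F,F/C} {\draw[dotted,->] (\p) -- (\q);}
\end{tikzpicture}
&
\begin{tikzpicture}[inner sep=1mm]
\foreach \n/\x in {A/0,B/1,C/2,E/3}
 {\node (\n) at (\x,0) {$\n$}; \node (e\n) at (\x,1) {$\epsilon^{\n}$};}
\foreach \n/\x in {AB/0.5,BC/1.5,CE/2.5} {\node (s\n) at (\x,2) {$S_{\n}$};}
\node (F) at (2,-1) {$F$};
\node (eF) at (1,-1) {$\epsilon^F$};
\foreach \p/\q in {eA/A,eE/E,eA/sAB,eB/sAB,eB/sBC,eE/sCE}
 {\draw[thick,->] (\p) -- (\q);}
\foreach \p/\q in {eB/B,eC/C,eF/F,F/C,eC/sBC,eC/sCE}
 {\draw[dotted,->] (\p) -- (\q);}
\end{tikzpicture}\\
\hline
\end{tabular}
\caption{The three graphs pruned to test $A \ci E | \{C,F\}$. Dotted edges are discarded.}\label{fig:example}
\end{figure}

\begin{theorem}\label{the:one}
$I_{AMP}(G)=[I_{AMP}(G')]_\epsilon^\emptyset$.
\end{theorem}

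\begin{proof}
Let $X, Y, Z \subseteq V$ be disjoint. Prune $G$ for $(X,Y,Z)$ and $G'$ for $(X,Y,D(Z))$. The directed paths that start in $V$ are the same in both graphs, and $D(Z) \cap V = Z$. So the two sets $W$ agree on $V$, and each arrow of $G$ is kept in both graphs or in neither. By (\ref{eq:D}) and $fa_{G'}(\epsilon^A)=\{\epsilon^A\}$, a line $A - B$ is kept iff $\epsilon^A - \epsilon^B$ is kept. Thus, merging each $\epsilon^A$ with $A$ turns the pruned $G'$ into the pruned $G$.

If $\epsilon^A \ra A$ is kept, the merger contracts an edge. If it is not, then either $\epsilon^A \in D(Z)$, and $\epsilon^A$ has no kept edge, or $A \notin W$, and $A$ has no kept edge because its children are outside $W$ too. The merger then just absorbs an isolated node that is outside $X \cup Y$. Neither operation changes whether $X$ and $Y$ are linked, so Lemma \ref{lem:amp} gives the result.
\end{proof}

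As in \citet{Pena2013}, we give $G'$ the same deterministic relationships under both interpretations.

\begin{theorem}\label{the:two}
$I_{AMP}(G')=I_{LWF}(G')$.
\end{theorem}

\begin{proof}
No end of a line in $G'$ has a parent, so Lemma \ref{lem:lwf} applies.
\end{proof}

Together, the two theorems express any AMP CG as a marginal of an LWF CG.

\begin{corollary}\label{cor:one}
$I_{AMP}(G)=[I_{LWF}(G')]_\epsilon^\emptyset$.
\end{corollary}

To obtain the DAG $G''$, subdivide each line $\epsilon^A - \epsilon^B$ of $G'$ into $\epsilon^A \ra S_{AB} \la \epsilon^B$. Let $S$ be the set of the new selection nodes $S_{AB}$. Again as in \citet{Pena2013}, $G''$ has the deterministic relationships of $G'$. That is, for $Z \subseteq V \cup \epsilon$, the nodes determined by $Z \cup S$ are those in $D(Z) \cup S$.

\begin{theorem}\label{the:three}
$I_{LWF}(G')=[I_{LWF}(G'')]_\emptyset^S$.
\end{theorem}

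\begin{proof}
Let $X, Y, Z \subseteq V \cup \epsilon$. Prune $G'$ for $(X,Y,D(Z))$ and $G''$ for $(X,Y,D(Z) \cup S)$. The two sets $W$ again agree on $V$, which contains the heads of all the arrows of $G'$. So each of these arrows is kept in both graphs or in neither. A line $\epsilon^A - \epsilon^B$ is kept iff $\epsilon^A, \epsilon^B \notin D(Z)$, that is, iff both arrows into $S_{AB}$ are kept. A path between $X$ and $Y$ uses both of these arrows or neither. Hence $X$ and $Y$ are linked in one graph iff they are in the other, and Lemma \ref{lem:lwf} applies to both graphs.
\end{proof}

Corollary \ref{cor:one} and Theorem \ref{the:three}, with Lemma \ref{lem:lwf} applied to $G''$, complete the main result.

\begin{corollary}\label{cor:two}
$I_{AMP}(G)=[I_{LWF}(G'')]_\epsilon^S=[I_{AMP}(G'')]_\epsilon^S$.
\end{corollary}

\section{Pruning Gives Closure under Marginalization}\label{sec:closed}

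The remaining theorem of \citet{Pena2013} follows in the same way. To eliminate a node $B \in V$, draw an arrow from each parent of $B$ to each child of $B$, unless it is already present, and delete $B$. In general, an EAMP CG is any graph $H$ obtained from some $G'$ by zero or more eliminations. The surviving nodes stand for the same variables as before, so (\ref{eq:D}) still applies. Elimination preserves the ancestor relation among the surviving nodes, leaves the lines alone, and gives no parent to an error node. It also leaves $\epsilon^A \ra A$ in place for each surviving $A$. For a set $L$ of non-error nodes of $H$, let $[H]_L$ be the result of eliminating them one by one.

\begin{theorem}\label{the:four}
$[I_{AMP}(H)]_{L \cup \epsilon}^\emptyset=[I_{AMP}([H]_L)]_\epsilon^\emptyset$.
\end{theorem}

\begin{proof}
By induction, we may take $L=\{B\}$. Let $X$, $Y$ and $Z$ be disjoint sets of non-error nodes of $[H]_L$, and prune both graphs for $(X,Y,D(Z))$. The two sets $W$ agree outside $B$, so each common edge is kept in both graphs or in neither. Let $P$ be the set of parents of $B$ outside $D(Z)$, and $Q$ the set of children of $B$ in $W$. By (\ref{eq:D}), $B \notin D(Z)$ and $\epsilon^B \in P$. Of the arrows in $[H]_L$ from parents to children of $B$, those from $P$ to $Q$ are kept and no others.

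If $Q$ is empty, there are no such arrows. Moreover, $B \notin W$, so $B$ is isolated in the pruned $H$. Otherwise, the kept edges at $B$ form a star with leaves $P \cup Q$. Elimination replaces this star with the complete bipartite graph between $P$ and $Q$, which is connected because both sets are nonempty. In either case, $X$ and $Y$ are linked in one graph iff they are in the other. Lemma \ref{lem:amp} finishes the proof.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Two rules for discarding edges reduce AMP separation to connectivity. Under this reduction, removing error nodes contracts edges, adding selection nodes subdivides edges, and marginalizing a node replaces a star with a complete bipartite graph. This yields all the theorems and corollaries of \citet{Pena2013}, for the same constructions and under the same assumptions.

The proofs of Lemma \ref{lem:amp} and Theorem \ref{the:one} use neither that the graph is simple nor that it lacks semidirected cycles. With paths read as sequences of edges, they therefore also prove the extension of Theorem \ref{the:one} to the acyclic directed mixed graphs of \citet{Pena2016}. Moreover, the Gaussian model enters only through (\ref{eq:D}), so the results hold for any system of equations with those deterministic relationships.

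\end{document}
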